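\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{observation}{Observation}

\begin{document}
\title{Short Proofs for Hedonic Games with Strangers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We simplify the proofs of the main complexity results of Schlueter and Yokoo
on friend- and enemy-oriented hedonic games with strangers (FOHGS and EOHGS).
For seven notions of stability, we derive from one inequality that two
resolutions of the strangers decide whether a given partition is possibly or
necessarily stable. We then show, by one reduction from 3-SAT with four small
variants, that it is NP-complete to decide whether an asymmetric FOHGS or EOHGS
has a necessarily individually stable partition, and likewise for contractual
individual stability. The reduction also covers two cases not stated in their
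paper: contractual individual stability in asymmetric EOHGS and individual
stability in symmetric EOHGS.
\end{abstract}

\section{Introduction}

People are often divided into teams before they know whether they will get
along. Schlueter and Yokoo~\cite{SY} model this with friend- and enemy-oriented
hedonic games with \textit{strangers} (FOHGS and EOHGS), in which some
relations turn into friendship or enmity only after coalitions have formed.
A partition is \textit{possibly} stable if some resolution of these relations
makes it stable, and \textit{necessarily} stable if every resolution does.

Their paper has two principal results. It does not name either as its main
theorem, so we prove both. The first concerns verification: of the
exponentially many resolutions, only two have to be examined
\cite[Section~4, including Theorems~1 and~2]{SY}. The second concerns
existence. In asymmetric games, it is NP-complete to decide whether a
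necessarily individually stable (N-IS) partition exists for FOHGS and EOHGS,
and whether a necessarily contractually individually stable (N-CIS) partition
exists for FOHGS \cite[Theorems~6 and~8]{SY}.

We begin with verification. The original argument uses a lemma on extreme
utilities, a case analysis for blocking coalitions, a lemma on changing one
edge at a time, and separate arguments for individual deviations. We replace
these with one inequality between utility differences.

Our main simplification concerns existence. The original N-IS proofs modify the
reductions from exact cover by 3-sets of Brandt et al.~\cite{BBT}, and N-CIS
needs a further reduction, which the authors call ``substantially more
involved''. We treat all cases together with one counting argument. Each clause
of a formula has three literal agents but room for only two, so one is left
alone. Complementary literals are strangers, and two strangers cannot both be
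alone. The lone literals therefore give a satisfying assignment. A formula with
$m$ clauses needs at most $7m+3$ agents, the stable partitions we construct
have coalitions of size at most three, and the only external result used is the
NP-completeness of 3-SAT.

\section{Related Work}

Dimitrov et al.\ introduced friend- and enemy-oriented
preferences~\cite{DBHS}. The notions of Nash, individual, and contractual
individual stability used here follow Bogomolnaia and Jackson~\cite{BJ}.
Brandt et al.\ showed that, without strangers, these games always have
individually stable partitions, whereas Nash stability existence is
NP-complete~\cite{BBT}. Kerkmann et al.\ studied possible and necessary
stability in a different, ordinal model~\cite{KLRRSS}.

The closest work is that of Schlueter and Yokoo~\cite{SY}, and we know of no
other proofs of their results. Their arXiv version sketches the hardness proofs
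and links to an external file for the details. We have not seen that file, so
our comparison rests on the sketches and on the authors' description.

Several ingredients below are borrowed. The resolutions $r'$ and $r^*$ are
those that Schlueter and Yokoo use for Nash stability
\cite[Proposition~5]{SY}; their Proposition~4 also uses $r'$, with a
monotonicity argument for blocking coalitions. Testing a solution in its best
and worst scenario is a standard device in optimization with interval data; see
Yaman et al.~\cite{YKP}. The instability of two lone strangers comes from
\cite[Theorem~3]{SY}. Selecting one literal occurrence per clause, with no two
complementary, goes back to Karp~\cite{Karp}, and leaving room for two
occurrences out of three is familiar from the textbook reduction to vertex
cover~\cite{GJ}. Peters and Elkind, among others, use literal occurrences as
agents in hedonic games~\cite{PE}.

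\section{Preliminaries}

Let $N$ be a set of $n$ agents. A \textbf{coalition} is a subset of $N$. For a
partition $\gamma$ of $N$, we write $\gamma(i)$ for the coalition containing
$i$, and we call $i$ \textbf{alone} if $\gamma(i)=\{i\}$.

\begin{definition}
\cite{SY} A \textbf{game with strangers} $(N,F,E,S)$ divides the ordered pairs
$(i,j)$ of distinct agents into sets $F$, $E$, and $S$, according to whether
$i$ regards $j$ as a friend, an enemy, or a stranger. A \textbf{resolution} $r$
turns each pair in $S$ into friendship or enmity. Put $v_i^r(j)=a$ if $(i,j)$
is then a friendship and $v_i^r(j)=-b$ otherwise. The utility of $i$ in a
coalition $D\ni i$ is
\[u_i^r(D)=\sum_{j\in D\setminus\{i\}}v_i^r(j).\]
The game is a \textbf{FOHGS} if $(a,b)=(n,1)$ and an \textbf{EOHGS} if
$(a,b)=(1,n)$.
\end{definition}

A game is \textbf{symmetric} if $F$, $E$, and $S$ are symmetric relations. The
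\textbf{asymmetric} case is the general one. From now on, the words friend,
enemy, and stranger refer to the relations before resolution.

Given $\gamma$, the \textbf{gain} of agent $i$ from a coalition $D\ni i$ is
\[\Delta_i^r(D)=u_i^r(D)-u_i^r(\gamma(i)).\]
We state the usual stability notions in terms of gains, starting with
deviations by one agent.

\begin{definition}
\label{def:single}
A \textbf{move} is a pair $(i,C)$ with $C\in\gamma\cup\{\emptyset\}$ and
$i\notin C$. Under $r$, it is a deviation for
\begin{itemize}
\item \textbf{Nash stability (NS)} if $\Delta_i^r(C\cup\{i\})>0$;
\item \textbf{individual rationality (IR)} if it is an NS deviation and
$C=\emptyset$;
\item \textbf{individual stability (IS)} if it is an NS deviation and
$\Delta_j^r(C\cup\{i\})\ge0$ for all $j\in C$;
\item \textbf{contractual individual stability (CIS)} if it is an IS deviation
and $\Delta_k^r(\gamma(i)\setminus\{i\})\ge0$ for all
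$k\in\gamma(i)\setminus\{i\}$.
\end{itemize}
\end{definition}

Next come deviations by groups.

\begin{definition}
\label{def:group}
Under $r$, a nonempty coalition $C$ is a deviation for
\begin{itemize}
\item \textbf{core stability (CS)} if $\Delta_i^r(C)>0$ for all $i\in C$
(that is, $C$ \textbf{blocks});
\item \textbf{strict core stability (SCS)} if $\Delta_i^r(C)\ge0$ for all
$i\in C$ and $\Delta_i^r(C)>0$ for some $i\in C$ (that is, $C$
\textbf{weakly blocks});
\item \textbf{internal stability (INS)} if $C$ blocks and is a proper subset of
a coalition of $\gamma$.
\end{itemize}
\end{definition}

\begin{definition}
Let X be one of these seven notions. The partition $\gamma$ is
\textbf{X stable} under $r$ if it has no X deviation under $r$. It is
\textbf{possibly X stable (P-X)} if this holds for some $r$, and
\textbf{necessarily X stable (N-X)} if this holds for all $r$.
\textbf{N-X existence} asks whether a given game has an N-X partition.
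\end{definition}

\section{Verifying Possible and Necessary Stability}

A partition $\gamma$ determines two resolutions. Under $r'$, strangers in the
same coalition become friends and all other strangers become enemies. Under
$r^*$, strangers in the same coalition become enemies and all other strangers
become friends.

\begin{theorem}
\label{thm:two}
Let $\gamma$ be a partition in a FOHGS or EOHGS, and let X be any of IR, NS,
IS, CIS, CS, SCS, and INS.
\begin{enumerate}
\item A move or coalition is an X deviation under some resolution if and only
if it is one under $r^*$. It is an X deviation under every resolution if and
only if it is one under $r'$.
\item The partition $\gamma$ is P-X if and only if it is X stable under $r'$.
It is N-X if and only if it is X stable under $r^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any resolution $r$ and any $i\in D\subseteq N$, cancelling common terms
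gives
\[
\Delta_i^r(D)=\sum_{j\in D\setminus\gamma(i)}v_i^r(j)
-\sum_{j\in\gamma(i)\setminus D}v_i^r(j).
\]
The resolution $r^*$ maximizes every term of the first sum and minimizes every
term of the second, and $r'$ does the opposite. Hence
\[
\Delta_i^{r'}(D)\le\Delta_i^r(D)\le\Delta_i^{r^*}(D).
\]
Every condition in Definitions~\ref{def:single} and~\ref{def:group} remains
true when gains increase. The set $\mathcal D(r)$ of X deviations under $r$
therefore satisfies
$\mathcal D(r')\subseteq\mathcal D(r)\subseteq\mathcal D(r^*)$, which gives
both claims. \qed
\end{proof}

Both $r'$ and $r^*$ resolve a pair of mutual strangers in the same way in both
directions. Our results therefore hold whether or not resolutions are required
to do so.

\begin{corollary}
\label{cor:verify}
The following hold for FOHGS and EOHGS. Whether a given coalition possibly or
necessarily (weakly) blocks a given partition can be decided in polynomial
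time. P-X and N-X verification are in P for IR, NS, IS, and CIS, and in coNP
for CS, SCS, and INS.
\end{corollary}

\begin{proof}
Compute $r'$ and $r^*$. Under a fixed resolution, a move or coalition is tested
by evaluating at most $n$ gains. There are at most $n^2$ moves, and a deviating
coalition certifies instability for the group notions. \qed
\end{proof}

This recovers Theorems~1 and~2 and Propositions~1, 2, 4, and~5 of~\cite{SY},
along with the upper bound in their Proposition~3.

\section{Existence of Necessarily Stable Partitions}

The next theorem contains Theorems~6 and~8 of~\cite{SY}.

\begin{theorem}
\label{thm:hard}
N-IS existence and N-CIS existence are NP-complete for asymmetric FOHGS and for
asymmetric EOHGS. N-IS existence is also NP-complete for symmetric EOHGS.
\end{theorem}

Before the proof, we spell out Theorem~\ref{thm:two} for
$\mathrm X\in\{\mathrm{IS},\mathrm{CIS}\}$. All utilities are now taken under
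$r^*$, so a stranger is worth $-b$ in an agent's own coalition and $a$ in any
other. Say that a coalition \textbf{admits} an outsider $i$ if none of its
members regards $i$ as an enemy. Say that $i$ is \textbf{held} if
$\mathrm X=\mathrm{CIS}$ and some member of $\gamma(i)$ regards $i$ as a
friend. In particular, nobody is held when $\mathrm X=\mathrm{IS}$. The gains
of $j$ and $k$ in Definition~\ref{def:single} equal $v_j^{r^*}(i)$ and
$-v_k^{r^*}(i)$, so we obtain the following test.

\begin{quote}
A partition $\gamma$ is N-X if and only if no unheld agent strictly gains by
moving to some $C\in\gamma\cup\{\emptyset\}$ that admits it.
\end{quote}

\begin{observation}
\label{obs}
In an N-IS or N-CIS partition,
\begin{enumerate}
\item[(a)] an agent with no friendship edge to or from its own coalition is
alone;
\item[(b)] two mutual strangers are not both alone.
\end{enumerate}
\end{observation}

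Indeed, the agent in (a) is unheld, and if it had company it would have
negative utility and would leave. In (b), either lone agent could join the
other.

\begin{proof}[of Theorem~\ref{thm:hard}]
Membership in NP follows from Corollary~\ref{cor:verify}. For hardness we
reduce from 3-SAT, the NP-complete problem of deciding whether a CNF formula
with at most three literals per clause is satisfiable~\cite{Karp}. By repeating
literals and deleting tautological clauses, we may assume that each of the
$m\ge1$ clauses has exactly three literal occurrences, no two of them
complementary.

\medskip\noindent
\textbf{Construction.}
Every relation not mentioned is enmity. For each clause, the \textit{base game}
has two \textit{hosts} and three \textit{literal agents}, one per occurrence.
Each literal agent and each host of the same clause are mutual friends. Any two
literal agents with complementary literals are mutual strangers. The four
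problems use the following games.

\begin{description}
\item[EOHGS, IS.] Take the base game, which is symmetric.

\item[EOHGS, CIS.] Take the base game, but let the hosts regard everyone as an
enemy.

\item[FOHGS, CIS.] Add to the base game an agent $z$, a host $h_0$ belonging to
no clause, and one \textit{guard} for each host. Let $g_0$ be the guard of
$h_0$, and call the other guards \textit{ordinary}. Every guard regards its own
host as a friend. The guard $g_0$ is a mutual stranger with $z$ and with each
ordinary guard. The host $h_0$ regards the ordinary guards as strangers.

\item[FOHGS, IS.] Take the preceding game, and let each guard be regarded as a
friend by its host and by the literal agents, if any, of that host's clause.
\end{description}
These games have $5m$ or $7m+3$ agents and can be built in polynomial time.

\medskip\noindent
\textbf{From an N-X partition to a satisfying assignment.}
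Let $\gamma$ be N-X. We claim that each host shares its coalition with at most
one literal agent and, in a FOHGS, with its own guard.

In the two EOHGS, no literal agent can be held. If two literal agents shared a
coalition, each would have utility at most $(n-2)-n<0$ and would leave. This
proves the claim for EOHGS.

In the two FOHGS, no guard can be held. A guard has utility $n-t$ if it is with
its host and $t$ further agents, and at most $0$ if it is not with its host. By
Observation~\ref{obs}(a), $z$ is alone. The coalition $\{z\}$ admits $g_0$ and
offers it utility $n$, which forces $\gamma(g_0)=\{g_0,h_0\}$. This pair in
turn admits every ordinary guard and offers it utility $n-1>0$. Hence every
ordinary guard is with its host and at most one further agent. This proves the
claim for FOHGS.

Each clause has three literal agents and two hosts. By the claim, one of the
three is with neither host, and so with neither of their guards. It is alone by
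Observation~\ref{obs}(a). By Observation~\ref{obs}(b), no two lone literal
agents have complementary literals. Making all their literals true satisfies
the formula.

\medskip\noindent
\textbf{From a satisfying assignment to an N-X partition.}
In each clause, choose one literal agent whose literal is true and leave it
alone. Pair the other two with the two hosts, one each. In a FOHGS, also put
every guard with its host and leave $z$ alone. We apply the test to each
possible target of a move.

\begin{enumerate}
\item \textit{A coalition containing a host $h$ and a literal agent $\ell$.}
The host $h$ regards every outsider as an enemy, except possibly the other two
literal agents of its clause, and $\ell$ regards those two as enemies. So
nobody is admitted.

\item \textit{The pair $\{g_0,h_0\}$.}
It admits only ordinary guards. Their utility is $n-1$ both before and after
the move.

\item \textit{A singleton or the empty coalition.}
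Lone agents and ordinary guards have nonnegative utility and regard every other
lone agent as an enemy; here we use that true literals are never complementary.
So they do not gain. The remaining agents are the hosts, the literal agents
placed with them, and $g_0$. Each of these is held or regards all its partners
as friends. In the latter case it already has utility at least $a$, and the
move offers at most $a$.
\end{enumerate}
Thus the partition is N-X. \qed
\end{proof}

\begin{remark}
Three of the four games fail to be symmetric. If the same is wanted of the
first, add an agent $w$ who regards everyone as a stranger and whom everyone
regards as an enemy. The first direction of the proof is unchanged. In the
second, leave $w$ alone: no nonempty coalition admits $w$, and nobody gains by
joining $w$.
\end{remark}

Observation~\ref{obs} also gives the two polynomial-time existence results for
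symmetric games \cite[Theorems~5 and~7]{SY}, since only one partition has to be
tested. The proof is in Appendix~A.

\begin{proposition}
\label{prop:sym}
In a symmetric game, let $K$ be the set of agents who have a friend. Let
$\gamma_0$ consist of $K$, if it is nonempty, and singletons.
\begin{enumerate}
\item A symmetric FOHGS or EOHGS has an N-CIS partition if and only if
$\gamma_0$ is N-CIS.
\item A symmetric FOHGS has an N-NS partition if and only if $\gamma_0$ is
N-NS.
\end{enumerate}
Hence these existence problems are in P.
\end{proposition}

\section{Conclusions and Future Work}

We obtained the two-resolution principle for FOHGS and EOHGS from the
monotonicity of gains, and the NP-completeness of N-IS and N-CIS existence in
asymmetric games from one counting argument. That argument needs only that each
host has room for one literal agent. Enemy-oriented preferences enforce this
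directly, and under friend-oriented preferences it is enforced by a guard with
an outside option. Our guards rely on one-sided relations, so the reduction
does not decide the complexity of N-IS existence for symmetric FOHGS. We leave
that case, and the complexity of N-CS existence, for future work.

\appendix

\section{Remaining Section 5 Proof}

\begin{proof}[of Proposition~\ref{prop:sym}]
Only the forward implications need proof; membership in P then follows from
Corollary~\ref{cor:verify}. Let $\gamma$ be an N-CIS or N-NS partition, as
appropriate. Since N-NS implies N-CIS, symmetry and Observation~\ref{obs}(a)
show that all agents outside $K$ are alone in $\gamma$. So every coalition of
$\gamma_0$ is a union of coalitions of $\gamma$.

For the first claim, note that all members of $K$ are held in $\gamma_0$.
Suppose that some $i\notin K$ gains by moving to a coalition
$C\in\gamma_0\cup\{\emptyset\}$ that admits it. Then $C\ne\emptyset$, and by
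symmetry $i$ is a mutual stranger with every member of $C$. Any coalition of
$\gamma$ inside $C$ then admits $i$ and offers it positive utility. This
contradicts the stability of $\gamma$.

For the second claim, suppose that some $i\notin K$ has a stranger $j$. Joining
$\gamma(j)$ would give $i$ utility at least $n-(n-2)>0$, a contradiction. Hence
agents in different coalitions of $\gamma_0$ are enemies, and every move in
$\gamma_0$ yields utility at most $0$. Every agent in $\gamma_0$ is alone or
with a friend, and so has nonnegative utility. Thus $\gamma_0$ is N-NS. \qed
\end{proof}

\end{document}
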